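# REASSIGNING TARGETS CHANGES THE REGRET EXPONENT OF TABULAR RANDOMIZED VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensembles of randomized value functions explore by carrying perturbations backward through regression targets. Reassigning these targets among members is known to change ensemble spread. We determine what reassignment costs in regret after the noise has been retuned. We study tabular randomized value iteration with $M$ members over $K\ge M$ episodes. Perturbations are Gaussian and redrawn each episode, and their scale is any nonincreasing function of the visit count that decays no faster than a fixed power. On acyclic MDPs of polylogarithmic size, the worst-case regret under the best such scale takes three forms, up to polylogarithmic factors. It is $\sqrt K$ when members fit their own targets. It is $\min\{M^{1/4}\sqrt K,\,K^{2/3}\}$ when targets are permuted independently at each transition or replaced by their ensemble mean. It is $K$ when complete target vectors are permuted and $M\ge\lceil\log K\rceil^5$.

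## 1 INTRODUCTION

Randomized value functions explore by fitting perturbed data and acting greedily on the result (Osband et al., 2016; 2019). A perturbation at a poorly known state enters the targets of earlier states and can draw the agent toward it. When each ensemble member fits its own targets, this mechanism gives $\sqrt K$ regret over $K$ episodes in tabular problems (Russo, 2019).

Anonymous (2026) separates two dependences in this recursion. *Assignment* specifies which member fits each vector of targets, and *coupling* specifies which predictions belong to the same vector. That work shows that changing either can collapse the spread of a bootstrap ensemble in policy evaluation, and it documents that published implementations make different choices. It suggests that exploration may also be affected, but does not analyze regret.

A loss of spread does not settle the question. The noise scale is a tuning parameter, so it can be increased. The maximum in the Bellman backup also converts local noise into optimism, which might replace the uncertainty that was lost. The relevant comparison is therefore between the best-tuned versions of the target rules.

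We carry out this comparison for tabular Gaussian ensembles with count-based noise. Destroying the coupling does not prevent deep exploration, but it raises the best achievable regret to $\min\{M^{1/4}\sqrt K,K^{2/3}\}$. Adding members thus makes the worst case worse. Reassigning intact target vectors is more damaging still. It can preserve the joint law of the ensemble at every individual layer while making regret linear.

Our results concern acyclic MDPs, $M\le K$, and the noise schedules defined in Section 3.1. They are as follows:

1. For coordinatewise and shared-mean targets, we prove matching upper and lower bounds of $\min\{M^{1/4}\sqrt K,K^{2/3}\}$, up to polylogarithmic factors, on MDPs of polylogarithmic size.
2. We show that a standard schedule that gives own-row targets $\tilde O(\sqrt K)$ regret gives these two rules regret $K/\operatorname{polylog}K$, once $M$ exceeds a polylogarithmic threshold.
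3. For whole-row reassignment with $M\ge\lceil\log K\rceil^5$, we prove that every admissible schedule has linear regret on some deterministic MDP of polylogarithmic size.

## 2 RELATED WORK

**Target construction.** Ghasemipour et al. (2022) compare shared and independent targets for offline pessimism. The own-row, whole-row, and coordinatewise rules are due to Anonymous (2026), who derives their large-ensemble limits and affine moment recursions on a fixed dataset and also analyzes shared targets. In our setting the ensemble collects its own data, and the lower bounds depend on this feedback.

**Regret of randomized value functions.** Russo (2019) gives a worst-case bound for tabular randomized least-squares value iteration (RLSVI). Agrawal et al. (2021) and Xiong et al. (2022) give sharper bounds for variants. Ishfaq et al. (2021) and Cassel & Rosenberg (2026) obtain $\sqrt K$ regret from ensembles by backing up an optimistic order statistic. The rules studied here all preserve the ensemble mean of each target. Our upper bound combines Russo's reduction from constant-probability optimism to regret with the known-state device of R-max (Brafman & Tennenholtz, 2002). The optimism at unknown states comes from maximization bias (Thrun & Schwartz, 1993).

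**Failures of deep exploration.** Osband et al. (2016) argue for member-specific targets and for following one member throughout an episode. Russo et al. (2018) give an example in which resampling at every step takes exponential time. Janz et al. (2019) prove an exponential bound for factorized symmetric value distributions whose actions share a common center at each state. These results concern a specified prior or value distribution. Our lower bounds follow the full learning process and hold for every admissible schedule, including those that create strong optimism. The whole-row proof uses the per-step resampling mechanism, and both constructions use chains with exits, as in Coquelin & Munos (2007). We know of no earlier tight regret rate for coordinatewise or shared-mean targets.

## 3 COUPLING AND ASSIGNMENT IN EXPLORATION

### 3.1 Target rows and the acting member

The states of a finite MDP are partitioned into ordered layers, and every episode starts at $s_0$. Playing a state–action pair $x$ produces a reward in $[-1,1]$ and a successor that is terminal or lies in a later layer. Action sets may depend on the state and may be singletons. The *size* of the MDP is its number of pairs. *Regret* is $KV^*(s_0)$ minus the expected total reward over $K$ episodes.

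Before each episode, the ensemble is fitted one layer at a time, starting from the last. For every observed transition $i$ from the current layer, member $b$ supplies the target $y_i^b=r_i+V^b(s_i')$, with $V^b=0$ at terminal states. The target assigned to member $b$ is

$$
Y_i^{b,\mathrm{own}}=y_i^b,\qquad Y_i^{b,\mathrm{whole}}=y_i^{p(b)},\qquad Y_i^{b,\mathrm{coord}}=y_i^{p_i(b)},\qquad Y_i^{b,\mathrm{mean}}=\frac1M\sum_{b'}y_i^{b'}.
$$

The uniform permutations $p$ and $p_i$ are independent across transitions, layers, and episodes. If $x$ has been played $n(x)$ times, the fit is

$$
Q^b(x)=\frac1{n(x)}\sum_{i\text{ from }x}Y_i^b+\sigma(n(x))Z_x^b,\qquad V^b(s)=\max_aQ^b(s,a). \tag{1}
$$

An empty average is zero. The $Z_x^b$ are independent standard Gaussians, redrawn each episode. Member 1 then acts greedily for the entire episode. Choosing a uniformly random member instead gives the same law. Under own-row assignment, the acting member runs tabular RLSVI.

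Fix an integer $\alpha\ge1$. A schedule $\sigma:\{0,1,\dots\}\to(0,\infty)$ is *admissible* if $\sigma(n)$ is nonincreasing and $(n+1)^\alpha\sigma(n)$ is nondecreasing. It may depend arbitrarily on $K$ and $M$. The class contains all power laws with exponent in $[0,\alpha]$, and the Gaussian posterior standard deviation for any prior and noise variances.

### 3.2 Lost spread can reappear as optimism

Bars denote averages over members. Let $\hat r$ and $\hat P$ be the empirical rewards and transitions, both zero at untried pairs. Permutations preserve the average of each target, so coordinatewise and shared-mean fits satisfy

$$
Q^b(x)=(\hat r+\hat P\bar V)(x)+\sigma(n(x))Z_x^b+R_x^b,\qquad \bar R_x=0. \tag{2}
$$

The residual $R_x^b$ vanishes for shared-mean targets. For coordinatewise targets, it averages $n(x)$ independent centered donor values.

Consider a terminal decision between two actions with noise scale $\sigma$. If their empirical means are tied, $\bar V$ exceeds the common mean by about $\sigma/\sqrt\pi$, and earlier states inherit this bonus. If one action is clearly better, there is no bonus. Its perturbation then enters $\bar V$ only through $\sigma\bar Z$, which has scale $\sigma/\sqrt M$. Uncertainty is therefore passed backward mainly from states where the choice of action is in doubt.

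### 3.3 Regret under the best noise schedule

Put $L=\lceil\log K\rceil$, $X_K=L^{24\alpha+7}$, and

$$
\varphi(K,M)=\min\{M^{1/4}K^{1/2},\,K^{2/3}\}.
$$

For a rule $c$, let $\mathcal R_c(K,M)$ be the infimum over admissible schedules of the supremum of regret over MDPs of size at most $X_K$.

**Theorem 3.1 (Optimally tuned regret).** *There are constants $C$ and $K_0$, depending only on $\alpha$, such that the following hold for $K\ge K_0$ and $1\le M\le K$. Here $\asymp$ denotes equality up to a factor $L^C$.*

$$
\mathcal R_{\mathrm{own}}\asymp\sqrt K,\qquad \mathcal R_{\mathrm{coord}}\asymp\varphi(K,M),\qquad \mathcal R_{\mathrm{mean}}\asymp\varphi(K,M).
$$

*If also $M\ge L^5$, then $\mathcal R_{\mathrm{whole}}\asymp K$.*

See Appendix A.7 for the proof, which combines the three results of the next section.

## 4 SOURCES OF THE THREE RATES

Throughout this section, $K\ge K_0(\alpha)$ and $1\le M\le K$.

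### 4.1 Deep exploration survives the loss of coupling

**Theorem 4.1 (Upper bound without coupling).** *Given $X$, set $N=\min\{M,K^{2/3}\}$, $m=K/\sqrt N$, $\sigma_0=600X^4L^2$, and*

$$
\sigma(n)=\sigma_0\min\left\{1,\ \sqrt{\frac N{n+1}},\ \frac{\sqrt{Nm}}{n+1}\right\}.
$$

*This schedule is admissible. With coordinatewise or shared-mean targets, its regret on every MDP of size at most $X$ is $O(X^7L^4\varphi(K,M))$.*

The three pieces have different roles. At small counts, the noise exceeds the value range, so the choice is in doubt and maximization bias makes the state attractive. At intermediate counts, inflation by $\sqrt M$ lets the fluctuation of the ensemble mean cover the statistical error. At large counts, the schedule accepts an error of order $m^{-1/2}$. The noise costs about $\sqrt{Nm}$ and the accepted error costs $K/\sqrt m$. Appendix A.2 gives the proof.

### 4.2 No admissible schedule restores the own-row rate

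**Theorem 4.2 (Lower bound without coupling).** *There is a constant $C_1=C_1(\alpha)$ with the following property. Let $\sigma$ be admissible, let $M\ge L^{C_1}$, and suppose that an integer $1\le\nu\le K$ satisfies*

$$
\sigma(\nu)\le L^{-C_1}\min\{1,\sqrt{M/\nu}\}.
$$

*Then, with coordinatewise or shared-mean targets, some MDP of size at most $X_K$ has regret at least $K/(L^{C_1}\sqrt\nu)$.*

The hard MDP is a ladder with the optimal action at the bottom. Each rung has an exit into a chain of tied decisions, whose maximization bias shrinks over time. The exits become attractive in order from bottom to top. Each diverts the traffic arriving from above, so the upper counts grow while the bottom count stays small.

Eventually, large perturbations remain only at rungs where the choice is not in doubt. They create no bonus, and their effect on the upper rungs is divided by $\sqrt M$. An early underestimate of the optimal action is then never corrected. Appendices A.3–A.5 show that the algorithm produces this situation from an empty dataset.

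**Corollary 4.3 (Standard noise).** *Let $\sigma(n)=\beta/\sqrt{n+1}$ with $\beta=600X_K^4L^2$, and let $M\ge\beta^2L^{2C_1}$. On MDPs of size at most $X_K$, own-row targets have regret $\tilde O(\sqrt K)$. Coordinatewise and shared-mean targets have worst-case regret at least $K/(2\beta L^{2C_1})$.*

*Proof.* The acting own-row member runs the algorithm with $M=1$, so Theorem 4.1 gives the first claim. For the second, take $\nu=\lceil\beta^2L^{2C_1}\rceil$ in Theorem 4.2. □

### 4.3 Intact rows can give linear regret

**Theorem 4.4 (Whole-row lower bound).** *There is $c=c(\alpha)>0$ such that, for every admissible schedule and $M\ge L^5$, whole-row assignment has regret at least $cK$ on some deterministic MDP of size at most $X_K$. On this MDP, given any dataset, the $M$ fitted tables of any one layer have the same joint law as under own-row assignment.*

Following a row through its successive recipients recovers an ordinary RLSVI sample. The acting member, however, holds an independently chosen sample at each layer, so a long plan succeeds only if many samples agree on it. No statistic of the fitted tables at a single layer can detect this difference from own-row assignment. Appendix A.6 gives the proof.

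## 5 DISCUSSION AND LIMITATIONS

**Implications for practice.** Ensemble spread does not rank target rules for exploration. Whole-row reassignment can preserve spread exactly and has the worst rate in Theorem 3.1. With coordinatewise or shared-mean targets, the Monte Carlo error of the ensemble mean is itself a source of exploration, and adding members removes it.

**Limitations.** The theorems concern unclipped tabular fits with Gaussian noise redrawn each episode. They do not cover persistent bootstrap masks, function approximation, or schedules that depend on the layer, the episode index, or recent visit counts. The hard MDP depends on the schedule. The ladder uses transitions that skip layers, and the whole-row construction uses a path of single-action states. The logarithmic powers are large, so the results determine exponents and do not predict performance at practical sizes. Whole-row assignment with $2\le M<L^5$ remains open.

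## 6 CONCLUSION

In tabular Gaussian randomized value iteration, retuning an admissible count-based schedule cannot in general compensate for the target rule. For $K^{2/3}\le M\le K$, own-row, coordinatewise, and whole-row targets have optimally tuned regret exponents $1/2$, $2/3$, and $1$.

## A REGRET BOUNDS AND PROOFS

### A.1 Concentration, relabeling, and bandit bounds

Constants $c,C>0$ depend only on $\alpha$, and $K$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is uniformly $K^{-\omega(1)}$. We take unions over polynomially many such events without comment. Write $\Phi$ for the standard normal distribution function, $\sigma_x=\sigma(n(x))$, and $\operatorname{osc}V(s)=\max_bV^b(s)-\min_bV^b(s)$. Counts are taken before the current episode.

Appendices A.2–A.5 treat coordinatewise and shared-mean targets together. Given the past, w.o.p. every pair and member satisfy

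$$
|Z_x^b|\le L,\qquad |\bar Z_x|\le\frac L{\sqrt M},\qquad |R_x^b|\le\frac L{\sqrt{n(x)}}\max_{s':\hat P(s'|x)>0}\operatorname{osc}V(s'). \tag{3}
$$

The last bound is Hoeffding's inequality, since a fixed recipient has independent uniform donors. The residual is zero at untried pairs.

**Lemma A.1 (Relabeling).** *Under coordinatewise or shared-mean targets, the trajectory has the same conditional law given the past as under the policy $\bar\pi$ that consults a fresh uniform member at each state.*

*Proof.* Given the later layers, the array $(Z^b,Q^b)_b$ of a layer is exchangeable. Its law depends on the later layers only through the multisets $\{V^b(s')\}_b$. Independently relabeling the members in each layer therefore preserves the joint law of all arrays. A trajectory meets each layer at most once. □

**Lemma A.2 (Bandit bounds).** *Under any rule, each of the following bounds holds on some two-armed bandit. The bandits in (b) and (c) are deterministic.*

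(a) *Regret is at least $c\sqrt K$.*

(b) *If $\sigma(0)\le1/(8L)$, regret is at least $K/5$.*

(c) *If $\nu\le K$ and $0<\Delta\le\min\{1,\sigma(\nu)\}$, regret is at least $c\nu\Delta$.*

*Proof.* Part (a) is the minimax bound for two-armed Bernoulli bandits, which holds for every algorithm (Auer et al., 2002).

For (b), use rewards $1/2$ and $1$. The worse arm is played first with probability $1/2$. Thereafter, w.o.p., its fitted value stays at least $3/8$ and that of the untried arm stays at most $1/8$.

For (c), use rewards $0$ and $-\Delta$. In each of the first $\nu$ episodes, the worse arm is played with probability at least $\Phi(-1)$. □

### A.2 Proof of Theorem 4.1

Each of the three functions defining $\sigma$ is admissible, so their minimum is too. We may assume $X\le K$, since regret is at most $2XK$.

Let $\epsilon(x)=3XL/\sqrt{n(x)+1}$. Apply Hoeffding's inequality to each reward mean and transition probability at each count. W.o.p., in every episode,

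$$
|(\hat r+\hat PV)(x)-(r+PV)(x)|\le U\epsilon(x)\quad\text{whenever }U\ge\max\{1,\|V\|_\infty\}. \tag{4}
$$

Fix an episode $k>N$ and a past satisfying (4).

*Upper and lower comparisons.* On (3), all fitted values are bounded by $U=X(1+L\sigma_0)$. Equations (2)–(4) give

$$
|Q^b(x)-(r+P\bar V)(x)|\le w(x):=L\sigma_x+2U\epsilon(x).
$$

Let $q^\pi$ be the true occupancy of a policy $\pi$, and put $v_-=\max_\pi\{V^\pi(s_0)-\langle q^\pi,w\rangle\}$. This number is determined by the past.

At every state, $\bar V(s)\ge\bar Q(s,a)$ for all $a$. Also, $\bar V(s)$ is the average of the members' values at their greedy actions. Unrolling these two relations gives

$$
v_-\le\bar V(s_0)\le V^{\bar\pi}(s_0)+\langle q^{\bar\pi},w\rangle\le v_-+2\langle q^{\bar\pi},w\rangle. \tag{5}
$$

*Maximization bias.* Set $M_0=(100XL)^2$. Call a pair *low* if $n(x)+1\le N/M_0$. Call a state *open* if it has at least two actions, one of which is low. If a low pair exists, its noise scale is $\sigma_0$ and $M\ge M_0$. In that case, (2) and (3) give $\bar Q\ge-X-\sigma_0/100$ everywhere.

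At an open state, take a low pair $x$ and another pair $x'$. Condition on everything except $(Z_x^b)_b$. The average of $|Q^b(x)-Q^b(x')|$ has expectation at least $\sigma_0\sqrt{2/\pi}$ and is $\sigma_0/\sqrt M$-Lipschitz in these Gaussians. It is therefore at least $0.78\sigma_0$ w.o.p. Since $\max(u,v)=(u+v+|u-v|)/2$,

$$
\bar V(s)\ge-X+0.38\sigma_0\ge X\ge V^*(s).
$$

*Optimism at the initial state.* Run a deterministic optimal policy in the empirical model, stopping on entry to an open state or after playing an untried pair. Let $\hat q$ be its occupancy. Unrolling (2), and applying (4) to $V^*$, gives w.o.p.

$$
\bar V(s_0)-V^*(s_0)\ge\sum_x\hat q(x)\sigma_x\bar Z_x-X\sum_x\hat q(x)\epsilon(x). \tag{6}
$$

A low pair $y$ with $\hat q(y)>0$ is the only action at its state $s$. This state is not $s_0$, because $k>N$. Hence

$$
\hat q(y)=\sum_x\hat q(x)\hat P(s|x),\qquad n(y)=\sum_xn(x)\hat P(s|x).
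$$

Some tried predecessor $x$ therefore satisfies $\hat q(x)/n(x)\ge\hat q(y)/n(y)$. Repeat this step until $x$ is not low. Since then $n(x)\ge n(y)\ge1$, we obtain $\hat q(y)/\sqrt{n(y)}\le\hat q(x)/\sqrt{n(x)}$.

Let $t$ be the maximum of $\hat q(x)/\sqrt{n(x)+1}$ over pairs that are not low. The term subtracted in (6) is at most $6X^3Lt=\sigma_0t/\sqrt{M_0}$. There are two cases for a maximizing pair $x$.

- If $n(x)+1>m/M_0$, the subtracted term is at most $\sigma_0/\sqrt m$.
- Otherwise $N<m$, so $N=M$, and the schedule gives $\sigma_x/\sqrt M\ge\sigma_0/\sqrt{M_0(n(x)+1)}$. The Gaussian sum in (6) then has standard deviation at least $\sigma_0t/\sqrt{M_0}$.

In both cases, $\bar V(s_0)\ge V^*(s_0)-\sigma_0/\sqrt m$ with probability at least $\Phi(-1)-o(1)>1/10$.

*Summation.* Combining this event with (5) and Markov's inequality gives

$$
V^*(s_0)-\sigma_0/\sqrt m-v_-\le20\,\mathbb E\langle q^{\bar\pi},w\rangle.
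$$

Equation (5) also gives $V^{\bar\pi}(s_0)\ge v_--\langle q^{\bar\pi},w\rangle$. By Lemma A.1, the conditional regret of the episode is at most $\sigma_0/\sqrt m+21\,\mathbb E\sum_{x\text{ played}}w(x)$, up to a negligible term. Summing over episodes bounds the regret by

$$
2XN+\frac{\sigma_0K}{\sqrt m}+21X\sum_{n<K}\left(L\sigma(n)+\frac{6UXL}{\sqrt{n+1}}\right)+O(1).
$$

Finally, $K/\sqrt m=\sqrt{Nm}=\varphi\ge\max\{N,\sqrt K\}$ and $\sum_{n<K}\sigma(n)\le\sigma_0(1+L)\varphi$. □

### A.3 The ladder construction

We begin the proof of Theorem 4.2. Set

$$
J=\alpha L,\quad \Lambda=L^{12},\quad B=L^4\Lambda^{2\alpha},\quad D=(J+4)B,\quad \rho=L^{-4},\quad \eta=\frac1{4DL}.
$$

We choose a constant $C_0$ below and then take $C_1\ge\max\{2C_0,10\}$ sufficiently large.

*Scales.* Replace $\nu$ by the least integer $n\ge0$ with $\sigma(n)\le\eta$ and $\sqrt n\,\sigma(n)\le L^{-C_0}\sqrt M$. This can only decrease $\nu$. If it is zero, Lemma A.2(b) proves the theorem. Otherwise, minimality and $M\ge L^{2C_0}$ give $\sigma(n)>\eta/\sqrt{n+1}$ for $n<\nu$. Define

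$$
\ell=16L^{12}(4LD)^{2\alpha}\nu,\qquad m=2L^5D\ell,\qquad A=\frac{\eta}{4L}\Big(\frac{\nu}{2m}\Big)^\alpha,\qquad \delta=\frac A{\sqrt m}.
$$

This $m$ is used through Appendix A.5. Both $m/\nu$ and $1/A$ are bounded by powers of $L$ that do not depend on $C_0$. For $C_0$ large enough,

$$
\sigma(n)\ge\frac{2LA}{\sqrt n}\quad(1\le n\le m),\qquad \frac{B\sigma(\nu)}{\sqrt M}\le\delta. \tag{7}
$$

For $n\ge\nu$, the first inequality uses $\sigma(n)\ge(\nu/2m)^\alpha\sigma(\nu-1)$. If $m>\rho K/4$, Lemma A.2(a) proves the theorem for large $C_1$. We therefore assume $m\le\rho K/4$.

For $1\le j\le J$, put

$$
\tau(k)=\frac{\sigma(\lfloor k/2\rfloor)}{\sqrt\pi},\qquad \theta_j=\frac{\tau(\Lambda m)}{4^j},\qquad d_j=(J+5-j)B,\qquad g_j=B\sum_{i=j}^{J-1}\theta_i.
$$

*The MDP.* The states, one per layer, are $s_0,u_J,\dots,u_1,z_D,\dots,z_1$. Unspecified rewards are zero.

- The only action at $s_0$ leads to $u_J$ with probability $\rho$ and to $z_D$ otherwise.
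- Each chain state $z_d$ has two identical actions leading to $z_{d-1}$. At $z_1$, both terminate with reward $-1/2$.
- At ladder state $u_j$, the exit $e_j$ leads to $z_{d_j}$ with reward $-g_j$.
- For $j\ge2$, the other action $f_j$ continues to $u_{j-1}$.
- The other action $e_0$ at $u_1$ terminates. Its $n$th play has reward $-1/2+A\xi_n$, where the $\xi_n\in\{-1,1\}$ are independent with mean $m^{-1/2}$.

The size is at most $X_K$, and rewards lie in $[-1,1]$. Every exit has an action gap of at least $\delta$.

From now on, add $1/2$ to all values. An untried pair then has fitted value $1/2+\sigma(0)Z$, and the empirical mean of $e_0$ after $n$ plays is $\hat\mu_n=An^{-1}\sum_{i\le n}\xi_i$. By the central limit theorem, Hoeffding's inequality, and (7), the event

$$
\hat\mu_m\le-\delta,\qquad |\hat\mu_n|\le\sigma(n)\quad(1\le n\le m) \tag{8}
$$

has probability $\Phi(-2)-o(1)>1/50$. We condition on any sequence $(\xi_n)$ satisfying (8).

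*Indices and windows.* Write $\tau=\tau(k)$ in episode $k$, and define the *index* of exit $j$ as $I_j=d_j\tau-g_j$. Since $d_j\ge5B$ and $g_j\le\frac43B\theta_j$, for $k\ge m/2$ we have

$$
I_j-I_{j+1}=B(\tau-\theta_j),\qquad I_j\le\frac1{4L},\qquad I_j\ge2B\tau\ \text{ if }\tau\ge\theta_j/2. \tag{9}
$$

Let $k_j>\Lambda m$ be the first $k$ with $\tau(k)\le3\theta_j$. By admissibility, there is $c_0=c_0(\alpha)>0$ such that $\tau\in[2\theta_j,3\theta_j]$ throughout the window $W_j=[k_j,(1+c_0)k_j]$. If $k_j$ does not exist, the window never occurs. Put $W_0=(m/2,m]$. The windows are disjoint and occur in increasing order.

Set $n_1=m/\Lambda$, and $n_j=\lfloor k_j/\Lambda\rfloor\ge m$ for each $j\ge2$ for which $k_j$ exists. Admissibility gives $\sigma(n_1)\le8\Lambda^{2\alpha}\theta_1$ and $\sigma(n_j)\le6\Lambda^\alpha\theta_j$ for $j\ge2$. Hence

$$
\sigma(n_j)\le B\theta_j/L^3,\qquad n_j\ge L^{20}. \tag{10}
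$$

*Further concentration.* At a state with pairs $x,x'$, say that member $b$ *favors* $x$ if $Z_x^b\ge3$ and $Z_{x'}^b\le-1$. Since $M\ge L^{10}$, the following also hold w.o.p. at every such state:

- A fraction at least $c$ of the members favor each action.
- The member averages of $|Z_x^b|$ and $|Z_{x'}^b|$ are at most one.
- The member average of $\max(Z_x^b,Z_{x'}^b)$ is within $\rho$ of $1/\sqrt\pi$.

We use these facts together with (3).

### A.4 The chain supplies a predictable bonus

**Lemma A.3 (Chain values).** *W.o.p., for all $m/2\le k\le K$, all $d$, and all $b$,*

$$
|V^b(z_d)-d\tau|\le B\tau/L^2.
$$

*Proof. Residuals.* Suppose all pairs at $z_1,\dots,z_d$ have count at least $n\ge\ell$. Equation (3) gives

$$
\operatorname{osc}V(z_i)\le2L\sigma(n)+\frac{2L}{\sqrt n}\operatorname{osc}V(z_{i-1})\qquad(i\le d),
$$

where $V(z_0)=0$. These ranges are thus at most $4L\sigma(n)$, and the residuals at these states are at most $4L^2\sigma(n)/\sqrt n\le\sigma(n)$. By (2), the member average of $|V^b(z_d)-\bar V(z_{d-1})|$ is at most $3\sigma(n)$. The mean absolute deviation of $V^b(z_d)$ is therefore at most $6\sigma(n)$. Also, $|V^b(z_d)|\le DL\eta=1/4$.

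*Initial visits.* Suppose some chain count is below $\ell$. Take the smallest such index $d$ and the less-tried action at $z_d$. We claim that member 1 prefers this action with probability at least $c$.

If both actions are untried, this follows by symmetry. If only one is untried, its mean $1/2$ exceeds the other action's assigned average. If both are tried, the preceding paragraph and Markov's inequality bound the difference of their residuals by $24\sigma(\ell)$ with probability at least $1/2-o(1)$. The independent Gaussian difference has standard deviation at least $\sigma(\ell)$, which proves the claim.

An episode goes directly from $s_0$ through the whole chain with probability $1-\rho$. Hence w.o.p. all chain counts reach $\ell$ by episode $t=LD\ell$.

*Balance.* Suppose that $k\ge t$ and all chain counts are at least $\max\{\ell,k/(4LD)\}$. By admissibility, the residuals are at most

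$$
4L^2(4LD)^\alpha\sigma(k)/\sqrt\ell\le\rho\sigma(k).
$$

Every noise scale is at least $\sigma(k)$, so each chain pair is played with conditional probability at least $1/2-2\rho$.

The supposition holds for $t\le k\le4t$ by the previous step. Until it first fails, Azuma's inequality gives every count the lower bound $(1/2-2\rho)(k-t)-L\sqrt k$ w.o.p. This exceeds $k/4$ for $k\ge4t$, so the supposition never fails. The two counts at a state sum to at most $k$. For $k\ge t/\rho=m/2$, all counts are consequently within $4\rho k$ of $k/2$.

*Values.* All chain noise scales now equal $(1+O(\rho))\sqrt\pi\,\tau$. Equation (2) gives $\bar V(z_d)-\bar V(z_{d-1})=(1+O(\rho))\tau$. Thus $|V^b(z_d)-d\tau|=O(\rho D+L)\tau=O(B\tau/L^3)$. □

For $k\ge m/2$, the lemma and (9) imply

$$
Q^b(e_j)\ge I_j+\sigma_{e_j}Z_{e_j}^b-B\tau/L^2, \tag{11}
$$

whether or not $e_j$ has been tried. If it has been tried, the corresponding upper bound holds as well.

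Below we restrict attention to pasts with the balanced chain counts just established. Given such a past, these bounds hold w.o.p.

### A.5 The exits prevent further visits to the optimal action

Given a threshold $n$, call a ladder pair *light* if its count is at most $n$.

**Lemma A.4 (Reaching a rung).** *Suppose $k\ge m/2$, $\tau\ge2\theta_j$, $n\ge L^{20}$, and $\sigma(n)\le B\tau/L^3$. Given that the episode enters the ladder, with probability at least $c$ it either plays a light pair or reaches $u_j$.*

*Proof. A Gaussian lower bound.* Put $G_j^b=\sigma_{e_j}Z_{e_j}^b$. For $i>j$, let $G_i^b$ be $\sigma_{f_i}Z_{f_i}^b$ plus the average of $G_{i-1}$ over the donors assigned to member $b$ at $f_i$. An empty average is zero, and under shared-mean targets the donors are all members. By (1), (9), and (11),

$$
Q^b(f_i)\ge I_j-B\tau/L^2+G_i^b\qquad(i>j).
$$

Let $h$ be the largest $i>j$ for which $f_i$ is light, or $h=j$ if there is none. Put $r=4\alpha+4$. Given the permutations, the $G_i^b$ are linear combinations of independent Gaussians with nonnegative coefficients. Increasing events in independent variables are positively correlated (Harris, 1960). With probability at least $2^{-r-2}$, therefore,

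$$
\bar G_h\ge0\qquad\text{and}\qquad G_i^1\ge0\quad(h\le i\le\min\{h+r,J\}).
$$

*Higher rungs.* For $i>h$, the Hoeffding bound used in (3) gives w.o.p.

$$
\operatorname{osc}G_i\le2L\sigma(n)+n^{-1/4}\operatorname{osc}G_{i-1}.
$$

Initially, $\operatorname{osc}G_h\le2JL\sigma(0)\le2JL(n+1)^\alpha\sigma(n)$. Hence $\operatorname{osc}G_i\le4L\sigma(n)$ for $i\ge h+r$. Moreover, $\bar G_i\ge\bar G_h-JL\sigma(n)/\sqrt M$ for $i\ge h$. On the event above, we obtain $G_i^1\ge-5L\sigma(n)$ for every $i\ge h$.

Thus $Q^1(f_i)\ge I_j-6B\tau/L^2$ for $i\ge\max\{h,j+1\}$. An exit $e_i$ with $i>j$ that is not light has value at most $I_i+2B\tau/L^2$, and (9) gives $I_i\le I_j-B\tau/2$. Member 1 rejects every such exit at these rungs. It therefore takes a light exit, plays the light pair $f_h$, or reaches $u_j$. □

Write $Y_i=\bar V(u_i)$, $\varepsilon_i=B\theta_i/L$, and $\omega=3D\theta_1$.

**Lemma A.5 (Descent).** *Let $2\le j\le J$ and $\tau\le3\theta_j$. Suppose $n(e_i)>n_i$ for $1\le i<j$, $1\le n(e_0)\le m$, and $\sigma_{e_0}\le\omega$. Then w.o.p.:*

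(a) *For all members, $|Q^b(f_i)-Y_{i-1}|\le\varepsilon_i$ for $2\le i\le j$. Also, $|Q^b(e_i)-I_i|\le\varepsilon_i$ for each $1\le i\le j$ with $n(e_i)>n_i$.*

(b) *If $Y_{j-1}\ge I_j-B\theta_j/2$, then every member continues at $u_{j-1},\dots,u_2$, and $Y_1\ge I_1+B\theta_1/10$. At $u_1$, a fraction at least $1/(20L^3)$ of the members choose $e_0$.*

*Proof.* The exit bounds in (a) follow from Lemma A.3 and (10). By (8),

$$
|Q^b(e_0)|\le(L+1)\omega\le L^3B\theta_1/4,
$$

so $\operatorname{osc}V(u_1)\le L^3B\theta_1$.

Assume inductively that $\operatorname{osc}V(u_{i-1})\le L^3B\theta_{i-1}$. Every play of $e_{i-1}$ follows a play of $f_i$, so $n(f_i)>n_{i-1}$. By (3) and (10), the noise and the residual at $f_i$ are each at most $\varepsilon_i/2$. If $i<j$, it follows that $\operatorname{osc}V(u_i)\le2\varepsilon_i$, which continues the induction.

For (b), equation (9) gives $I_i\ge I_{i-1}+B\theta_{i-1}/4$ for $2\le i\le j$. We prove $Y_i\ge I_i+B\theta_i/10$ by downward induction. The hypothesis gives this for $i=j-1$.

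Suppose it holds at some $i\ge2$. All exit values are at most $I_i+\varepsilon_i$, so some member has continuation value at least $I_i+B\theta_i/10$. Continuation values differ by at most $2\varepsilon_i$, so every member continues. Then $Y_{i-1}\ge Y_i-\varepsilon_i\ge I_i$, which proves the claim at $i-1$.

At $u_1$, exit values are at most $I_1+\varepsilon_1$. Values of $e_0$ are at most $I_1+L^3B\theta_1$, because $I_1\ge-2B\theta_1$. The lower bound on $Y_1$ now gives the stated fraction. □

Let $T$ be the episode in which $e_0$ is played for the $(m+1)$st time.

**Lemma A.6 (Exit counts).** *W.o.p., each window that ends before $T$ and by episode $K$ has the following effect.*

- *After $W_0$, $n(e_1)>n_1$.*
- *After $W_1$, $n(e_0)\ge1$ and $\sigma_{e_0}\le\omega$.*
- *After $W_j$ with $j\ge2$, $n(e_j)>n_j$.*

*Proof.* Each property persists once it holds. We treat the windows in order, using the threshold $n=n_1$ in $W_0$ and $W_1$, and $n=n_j$ in $W_j$. Lemma A.4 applies, with rung 1 in the first two windows and rung $j$ afterward.

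We claim that, while a window's property fails, each of its episodes plays a light pair with conditional probability at least $c\rho L^{-3}$. By Lemma A.4, it suffices to consider episodes that reach the relevant rung. By Lemma A.1, we may consult a fresh uniform member there and at each later state.

*Window $W_0$.* The pair $e_1$ is light. If $e_0$ is untried, both actions at $u_1$ are light. Otherwise, every member favoring $e_1$ has $Q^b(e_1)>0\ge Q^b(e_0)$ by (8), (9), and (11).

*Window $W_1$.* The pair $e_0$ is light, since $\sigma(n_1)\le\omega$. A member favoring $e_0$ assigns it value at least $1/2$ if it is untried, and at least $2\omega$ otherwise. The same member assigns $e_1$ value at most $I_1+B\tau/L^2<\min\{1/2,2\omega\}$.

*Window $W_j$, $j\ge2$.* Both $e_j$ and $e_0$ are light, and Lemma A.5 applies. If $Y_{j-1}<I_j-B\theta_j/2$, every member favoring $e_j$ chooses it, by (11). Otherwise, an episode at $u_j$ either takes $e_j$ or descends to $u_1$, where it takes $e_0$ with probability at least $1/(20L^3)$.

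This proves the claim. Each window has at least $c\Lambda n$ episodes. If its property failed throughout, the martingale Chernoff bound would give at least $cL^5n$ plays of light pairs w.o.p. There can be at most $2J(n+1)$ such plays, a contradiction. □

*Proof of Theorem 4.2.* We show that $T>K$ w.o.p. Suppose $T\le K$, and consider episode $T$. Then $n(e_0)=m$ and $W_0$ has ended. Let $j\ge1$ be the largest index whose window has ended, taking $j=1$ if there is none.

We have $\tau\ge\theta_j/2$. For $j<J$, this holds because $W_{j+1}$ has not ended. For $j=J$, admissibility gives $\tau(K)\ge K^{-\alpha}\tau(\Lambda m)\ge\theta_J$. Thus $I_j\ge2B\tau\ge B\theta_j$ by (9).

If $j=1$, equations (8), (10), and (11) give, for every member,

$$
Q^b(e_1)\ge B\tau>B\theta_1/L^2\ge Q^b(e_0).
$$

So $e_0$ is not played.

If $j\ge2$, then $\tau\le3\theta_j$ and Lemma A.5 applies. Suppose $Y_{j-1}\ge I_j-B\theta_j/2$, which is positive. Every member then continues at $u_{j-1},\dots,u_2$, and $Y_1\ge I_1+B\theta_1/10$. The values of $e_0$ are within $L\sigma(m)\le\varepsilon_1$ of $\hat\mu_m$, so every member also chooses $e_0$ at $u_1$. Residuals average to zero, and hence

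$$
Y_{j-1}=\hat\mu_m+\sigma(m)\bar Z_{e_0}+\sum_{i=2}^{j-1}\sigma_{f_i}\bar Z_{f_i}\le-\delta+\frac{B\theta_1}{\sqrt M}\le0.
$$

The first inequality uses (3), (8), (10), and the geometric decay of $\theta_i$. The second uses (7). This is a contradiction, so $Y_{j-1}<I_j-B\theta_j/2$. By Lemma A.5(a), every member exits at $u_j$, and again $e_0$ is not played.

Thus, on (8), w.o.p. at most $m\le\rho K/4$ episodes play $e_0$, while at least $\rho K/2$ enter the ladder. Regret is the expected sum of the gaps of the actions played. It is therefore at least $c\delta\rho K\ge K/(L^{C_1}\sqrt\nu)$ for large $C_1$. □

### A.6 Proof of Theorem 4.4

*Following rows.* Suppose all nonterminal transitions lead to the next layer. Label each fitted table by the last-layer member reached by following its donors. For each label, the tables with that label satisfy the own-row recursion, and distinct labels use disjoint Gaussians. These $M$ *lineages* are therefore independent RLSVI samples, independent of the permutations. This proves the assertion about the law of one layer.

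Successive products of independent uniform permutations are independent and uniform. Hence, in all layers but the last, member 1 holds independently and uniformly chosen lineages.

*The MDP.* By Lemma A.2(b), we may assume $\sigma(0)>1/(8L)$. In this subsection, set $D=L^2$, $\gamma=1/(2D)$, and $B=L^{16\alpha+14}$.

The episode starts in a corridor $u_1,\dots,u_D$. At $u_i$, the agent can terminate with reward $-i\gamma$ or continue with reward zero. The corridor is followed by a path of $B$ single-action states, with reward one at its end and zero elsewhere. Call an episode a *success* if it reaches this path. Every other episode loses at least one.

Let $S$ be the number of previous successes. Let $m$ be the largest integer at most $K/2$ with $\sigma(m)\ge B^{-1/2}$. For $1\le S\le m$, a lineage's value of the path is Gaussian with mean one and standard deviation $\sqrt B\,\sigma(S)\ge1$. The acting member then prefers to exit at $u_D$ with probability at least $\Phi(-3/2)$. If $m=\lfloor K/2\rfloor$, this gives regret at least $cK$, since at most one episode with $S=0$ succeeds.

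Otherwise, $\sigma(m+1)<B^{-1/2}$. Put $n'=\lfloor m/L^6\rfloor$. Admissibility gives

$$
m+2>L^8,\qquad \sigma(n')\le(2L^6)^\alpha B^{-1/2}\le\frac{\gamma}{4DL}.
$$

Consider an episode with $m/2\le S\le m$. Every continuation has count at least $S$. W.o.p., in every lineage, the absolute perturbations on the corridor's continuations sum to at most $\gamma/4$. Call a lineage *pessimistic* if its value of the path is at most $-1$. This has probability at least $\Phi(-2)$, independently of the corridor perturbations.

*Some exit has count below $n'$.* Choose the last exit $i$ among those with least count. Every later exit has been tried, has empirical mean lower by at least $\gamma$, and has no larger noise scale. A pessimistic lineage therefore exits at $u_i$ if the standard Gaussian of that exit is nonnegative and exceeds those of all later exits. These conditions hold together with probability at least $c/D$.

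Since $M\ge L^5$, w.o.p. a fraction at least $c/D$ of the lineages exit at $u_i$. Given the lineages, the probability of success is then at most $CD$ times the probability of playing this exit. Exits with count below $n'$ can be played at most $Dn'$ times in total. The expected number of successes in all such episodes is thus $O(D^2n')=O(m/L^2)$.

*Every exit has count at least $n'$.* All exit perturbations are now at most $\gamma/4$ in absolute value, so a pessimistic lineage prefers to exit at every corridor state. W.o.p., a constant fraction of the lineages are pessimistic. The success probability is at most $(1-c)^D+K^{-\omega(1)}=K^{-\omega(1)}$.

For $S$ to exceed $m$, at least $m/2$ successes must occur in these two kinds of episode. By Markov's inequality, this has probability $O(L^{-2})$. Since $m\le K/2$, regret is at least $(1-o(1))K/2$. □

### A.7 Proof of Theorem 3.1

Under own-row assignment, the acting member runs the algorithm with $M=1$. Theorem 4.1 and Lemma A.2(a) give the stated rate. For whole-row assignment, combine Theorem 4.4 with the trivial upper bound $2X_KK$.

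For coordinatewise and shared-mean targets, Theorem 4.1 gives the upper bound. If $M<L^{C_1}$, Lemma A.2(a) gives the lower bound. Otherwise, set $N=\min\{M,K^{2/3}\}$ and $\nu=\lceil K/\sqrt N\rceil$, so that $N\le\nu\le K$.

If $\sigma(\nu)\le L^{-C_1}\sqrt{N/\nu}$, Theorem 4.2 gives regret at least $\varphi/(2L^{C_1})$. If not, Lemma A.2(c) gives regret at least $cL^{-C_1}\sqrt{N\nu}\ge cL^{-C_1}\varphi$. One of these cases holds for every admissible schedule. □
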